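# Exact Second-Order Cone Formulations in Spin Factors for Analytic Strongly Convex Functions and Their Expectations

Claude

*Autonomous unpublished manuscript*

**Abstract** The iteration bounds of barrier methods in spin factors depend on the number of second-order cones and not on their dimensions. We study which finite-dimensional convex sets can be written exactly with finitely many such cones. We prove that this is possible for the epigraph, over a box, of every real analytic function with positive definite Hessian, and for every convex body with an analytic, positively curved boundary. Locally, $10n+6$ cones suffice for such a function of $n$ variables, and $n+1$ can be necessary. We also treat expectations of uniformly analytic, uniformly strongly convex functions of a fixed number of bounded random affine forms. Over a polytope, the number of cones is then polynomial in the number of facets and independent of the distribution. Conversely, a convex body with a finite formulation has an analytic boundary on a dense open set. As examples, we write the exponential cone with two cones, and we give exact formulations of two-stage programs with fixed complete recourse, bounded finite-dimensional linking and Gaussian noise in the right-hand side.

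**Keywords** Spin factors · Second-order cone programming · Extended formulations · Stochastic programming · Analytic functions

**Mathematics Subject Classification** 17C65 · 52A20 · 90C15 · 90C25 · 90C48

## 1 Introduction

Second-order cone programs in Hilbert spaces have been studied mainly for models whose variables are functions, such as those of deterministic and stochastic control [1,2]. We show that the infinite dimension is also useful for models with finitely many variables. It allows transcendental constraints and continuous distributions to be written exactly with finitely many cones.

For a real Hilbert space $\mathcal H$, the spin factor $\mathcal S=\mathbb R\times\mathcal H$ has the inner product $z\bullet z'=z_0z_0'+\langle\bar z,\bar z'\rangle$ and the second-order cone
$$\mathcal K=\{z=(z_0,\bar z):\ z_0\ge\|\bar z\|\}.$$
We allow $\mathcal H=\{0\}$, so a linear inequality counts as one cone. A *formulation with $r$ cones* of a set $C\subseteq\mathbb R^n$ is a description
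$$C=\{x:\ (x,z)\in\mathcal A\ \text{ for some } z\in\mathcal K_1\times\dots\times\mathcal K_r\},\tag{1}$$
where $\mathcal A$ is a closed affine subspace of $\mathbb R^n\times\mathcal S_1\times\dots\times\mathcal S_r$. The least such $r$ is the *spin rank* $\operatorname{sr}(C)$.

The number $r$ governs the known iteration bounds. From a well-centered start, the method of Faybusovich and Tsuchiya [2] needs $O(\sqrt r\ln(1/\epsilon))$ iterations. For two-stage programs with $r_1$ and $r_2$ cones in the two stages and $K$ scenarios, Alzalg [1] gives the bound $O(\sqrt{r_1+Kr_2}\,\ln(\mu^0/\epsilon))$. Neither bound involves the Hilbert spaces, but the second requires $K$ to be finite. This raises two questions. Which models have finite spin rank? Can the scenarios be placed in the Hilbert spaces, where they are not counted?

Since $\mathcal A$ may be defined by infinitely many equations, one might expect every convex set to qualify. We find that the deciding property is analyticity.

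1. An analytic function with positive definite Hessian has an epigraph of finite spin rank over a box. Under Assumptions 1 and 2 below, expectations of such functions have spin rank polynomial in the number of facets of the domain, for every distribution (Theorem 2).
2. Near a given point, $10n+6$ cones suffice, whatever the function. Every convex body with an analytic, positively curved boundary has finite spin rank (Theorem 3 and Corollary 1).
3. A convex body has spin rank at most $r$ exactly when $r$ ordinary second-order cones approximate it to every accuracy (Theorem 4).
4. A convex body of finite spin rank has an analytic boundary on a dense open set. Hence $C^\infty$ smoothness does not suffice in item 1. The order $n$ in item 2 is optimal (Theorem 5 and Corollary 2).

We review the finite-dimensional theory in chronological order. In 2010, Helton and Nie [3] constructed semidefinite formulations of convex sets given by polynomial inequalities under curvature conditions. In 2013, Gouveia, Parrilo and Thomas [4] related conic formulations to factorizations of the slack function, extending a theorem of Yannakakis. In 2019, Fawzi [5] proved that the $3\times3$ semidefinite cone has no second-order cone formulation. In the same year, Fawzi, Saunderson and Parrilo [6] approximated the logarithm on a fixed interval with $O(\sqrt{\ln(1/\epsilon)})$ small cones. The closest result to ours is due to Scheiderer [7] in 2025: a compact convex semialgebraic set with a Nash-smooth boundary of strictly positive curvature has a second-order cone formulation.

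Finite-dimensional formulations describe only semialgebraic sets, so the exact results above cannot extend to analytic data. We treat a polynomial part of the function in the spirit of [3,7]. The difficulty is the remaining infinite series, each term of which would need cones of its own. The new ingredient is a kernel that is both a squared Hilbert distance of infinite rank and a rational function. The first property lets it absorb the whole series. The second lets us subtract a polynomial multiple of it from the polynomial part.

These are results on exact modeling. We do not bound the cost of a Newton step in the resulting formulations, and we claim no improvement in running time.

The paper is organized as follows. Section 2 introduces kernels on spin factors, and Section 3 states the problem and the assumptions. Section 4 proves the main decomposition, which Section 5 uses to bound the number of cones. Section 6 treats approximation by ordinary cones, and Section 7 proves the converse. Section 8 contains examples and Section 9 concludes. Three technical lemmas are proved in Appendix A.

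## 2 Kernels on spin factors

Write $e=(1,0)$ and $\det z=z_0^2-\|\bar z\|^2$. We use the following standard facts (see [1,2]).

* **(F1)** The cone $\mathcal K$ is self-dual. Its faces are $\{0\}$, the boundary rays and $\mathcal K$. If $a,b\in\mathcal K$ are nonzero and $a\bullet b=0$, then $\|\bar a\|=a_0$ and $b=w(a_0,-\bar a)$ for some $w>0$.
* **(F2)** For $a\in\operatorname{int}\mathcal K$, the quadratic representation $\mathcal Q_{a^{-1/2}}$ is self-adjoint and invertible. It maps $\mathcal K$ onto itself, sends $a$ to $e$, and multiplies determinants by a positive constant.

**Definition 1** A kernel $S:X\times Y\to\mathbb R$ has *length at most $r$* if
$$S(x,y)=\sum_{i=1}^ra_i(x)\bullet b_i(y)$$
for some maps $a_i:X\to\mathcal K_i$ and $b_i:Y\to\mathcal K_i$. We abbreviate the sum to $a(x)\bullet b(y)$. A *distance kernel* on $X$ is a kernel $k(x,y)=\|\Phi(x)-\Phi(y)\|^2$, where $\Phi$ maps $X$ into a Hilbert space.

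By Schoenberg's theorem [8], a symmetric kernel that vanishes on the diagonal is a distance kernel if and only if $\sum c_ic_jk(x_i,x_j)\le0$ whenever $\sum c_i=0$. Distance kernels therefore form a convex cone that is closed under pointwise limits. Every positive semidefinite quadratic form in differences $\psi_j(x)-\psi_j(y)$ is a distance kernel.

**Lemma 1** *If $\varphi,\psi\ge0$ and $k$ is a distance kernel, then $\varphi(x)\psi(y)k(x,y)$ has length at most one.*

*Proof* Take
$$a=\tfrac12\varphi\,\big(1+\|\Phi\|^2,\ 1-\|\Phi\|^2,\ 2\Phi\big),\qquad b=\psi\,\big(1+\|\Phi\|^2,\ \|\Phi\|^2-1,\ -2\Phi\big).$$
Both maps take values in a second-order cone, and $a(x)\bullet b(y)$ is the given kernel. ∎

## 3 Formulation

Let $I=[-1,1]$, and let $\|\cdot\|_\infty$ be the maximum norm on the cube under consideration. We use Markov's inequality $\|\partial_jg\|_\infty\le d^2\|g\|_\infty$ for polynomials $g$ of degree at most $d$.

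For $\rho>1$ and $\kappa>0$, let $\mathcal F(q,\rho,\kappa)$ be the class of functions $f$ on $I^q$ such that
$$f=\sum_{d\ge0}f_d,\qquad\|f_d\|_\infty\le\kappa\rho^{-d},\qquad\nabla^2f\succeq\mathrm{Id},$$
where $f_d$ is a polynomial of total degree at most $d$. The Chebyshev series of a function that is analytic near $I^q$ converges geometrically. So every such function with positive definite Hessian on $I^q$ has a positive multiple in one of these classes.

We study the expectation
$$F(x)=\mathbb E\,f_\omega(A_\omega x),\qquad x\in X,\tag{2}$$
under two assumptions.

**Assumption 1** *The set $X=\{x\in\mathbb R^n:\sigma_i(x)\ge0,\ i=1,\dots,m\}$ is a polytope with nonempty interior and $m$ facets.*

**Assumption 2** *Each $f_\omega$ belongs to $\mathcal F(q,\rho,\kappa)$, each $A_\omega$ is an affine map of $X$ into $I^q$, and $f_\omega(A_\omega x)$ is measurable in $\omega$ for every $x$.*

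The distribution is otherwise arbitrary. We write $\operatorname{epi}_XF=\{(x,t):x\in X,\ t\ge F(x)\}$, and we denote the Bregman divergence by
$$D_F(x,y)=F(x)-F(y)-\langle\nabla F(y),x-y\rangle .$$
The next lemma is the easy direction of the factorization principle of [4].

**Lemma 2** *If $D_F$ has length at most $r$ on $X\times X$, then $\operatorname{sr}(\operatorname{epi}_XF)\le r+m+1$.*

*Proof* Let $D_F(x,y)=a(x)\bullet b(y)$. Consider the constraints $x\in X$, $z\in\mathcal K_1\times\dots\times\mathcal K_r$, $s\ge0$ and
$$t-F(y)-\langle\nabla F(y),x-y\rangle=s+z\bullet b(y)\qquad\text{for all }y\in X.$$
These equations define a closed affine subspace. A point $(x,t)\in\operatorname{epi}_XF$ satisfies them with $z=a(x)$ and $s=t-F(x)$. Conversely, the equation for $y=x$ gives $t\ge F(x)$. ∎

Formulations may contain finitely many free scalar variables, because projecting a closed subspace along a finite-dimensional one leaves it closed. Spin rank is therefore subadditive under intersections and does not increase under affine images.

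If $C_1,\dots,C_l$ are nonempty and bounded, we also have
$$\operatorname{sr}\Big(\operatorname{conv}\bigcup_jC_j\Big)\le\sum_j\big(\operatorname{sr}(C_j)+1\big).\tag{3}$$
To see this, homogenize the $j$th formulation with a variable $\lambda_j\ge0$, and require $x=\sum x_j$ and $\sum\lambda_j=1$. When $\lambda_j=0$, the vector $x_j$ is a recession direction of $C_j$, so it is zero.

## 4 Decomposition

In this section we write $D_f$ as a finite sum of distance kernels with polynomial weights. Throughout, $u=x-y$.

For $\gamma\in\mathbb N^q$, let $T_\gamma(x)=\prod_jT_{\gamma_j}(x_j)$ be the product of Chebyshev polynomials. For $0<\theta<1$, define the distance kernel
$$k_\theta(x,y)=\sum_{\gamma\in\mathbb N^q}\theta^{|\gamma|}\big(T_\gamma(x)-T_\gamma(y)\big)^2,\qquad x,y\in I^q .$$
We need two lemmas. The first shows that $k_\theta$ is rational.

**Lemma 3** *There are a polynomial $M$ with $M\ge2$ on $I^q\times I^q$ and a symmetric polynomial matrix $H_0$ such that $Mk_\theta=u^{\mathsf T}H_0(x,y)u$.*

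*Proof* For $\xi=\cos\phi$, $\eta=\cos\psi$ and $c_\pm=\cos(\phi\pm\psi)$, summing geometric series gives
$$\sum_{j\ge0}\theta^jT_j(\xi)T_j(\eta)=\frac12\sum_\pm\frac{1-\theta c_\pm}{1-2\theta c_\pm+\theta^2}.$$
Over the common denominator, both numerator and denominator are symmetric polynomials in $c_+,c_-$. They are polynomials in $\xi,\eta$, because $c_++c_-=2\xi\eta$ and $c_+c_-=\xi^2+\eta^2-1$. The denominator is at least $(1-\theta)^4$.

Taking the product over the coordinates, $G(x,y)=\sum_\gamma\theta^{|\gamma|}T_\gamma(x)T_\gamma(y)$ is rational with a positive denominator. The same holds for $k_\theta=G(x,x)+G(y,y)-2G(x,y)$. After scaling, $k_\theta=P/M$ with $M\ge2$.

The polynomial $P$ is nonnegative on $I^q\times I^q$ and vanishes on the diagonal. Hence $\nabla_xP(y,y)=0$, and Taylor's formula gives the claim with $H_0=\int_0^1(1-s)\nabla^2_{xx}P(y+su,y)\,ds$. ∎

The second lemma shows that $k_\theta$ absorbs a small analytic perturbation with a fixed number of weights.

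**Lemma 4** *There is a constant $\Gamma$, depending only on $q$, with the following property. Let $g=\sum_dg_d$, where $g_d$ is a polynomial of degree at most $d$, and suppose that*
$$\Gamma\sum_d(1+d)^{q+6}\,\theta^{-d}\,\|g_d\|_\infty\le\delta.\tag{4}$$
*Then there are distance kernels $k_{j\pm}\le\delta k_\theta$ on $I^q$ such that*
$$\delta k_\theta+D_g=\sum_{j=1}^q\sum_\pm(2\pm u_j)\,k_{j\pm}.\tag{5}$$

*Proof* By Markov's inequality and (4), the series for $g$ converges in $C^3(I^q)$. For $\varphi(s)=g(y+su)$, integration by parts gives
$$D_g=\int_0^1(1-s)\varphi''\,ds=\frac12\int_0^1\varphi''\,ds-\frac12\int_0^1s(1-s)\varphi'''\,ds.$$
Thus $D_g=E_0[g]+\sum_ju_jE_j[g]$, where
$$E_0[g]=\frac12\int_0^1u^{\mathsf T}\nabla^2g(y+su)\,u\,ds,\qquad E_j[g]=-\frac12\int_0^1s(1-s)\,u^{\mathsf T}\nabla^2(\partial_jg)(y+su)\,u\,ds.$$
These kernels are symmetric in $(x,y)$ and vanish on the diagonal. Identity (5) holds with
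$$k_{j\pm}=\frac1{4q}\big(\delta k_\theta+E_0[g]\pm2qE_j[g]\big).$$

It remains to show that these are distance kernels. Fix $j$, a sign and $d$, and put $E=E_0[g_d]\pm2qE_j[g_d]$. This is a polynomial of degree at most $d$, and Markov's inequality gives $\|E\|_\infty\le3q^3d^6\|g_d\|_\infty$. Expand it as
$$E=\sum_{|\gamma|,|\gamma'|\le d}E_{\gamma\gamma'}T_\gamma(x)T_{\gamma'}(y).$$
The matrix $(E_{\gamma\gamma'})$ is symmetric and has at most $(1+d)^q$ rows. Its entries are at most $4^q\|E\|_\infty$ in absolute value. Since $E(x,x)=E(y,y)=0$,
$$E(x,y)=-\frac12\sum_{\gamma,\gamma'}E_{\gamma\gamma'}\big(T_\gamma(x)-T_\gamma(y)\big)\big(T_{\gamma'}(x)-T_{\gamma'}(y)\big).$$

Take $\Gamma=2\cdot4^qq^3$ and $\delta_d=\Gamma(1+d)^{q+6}\theta^{-d}\|g_d\|_\infty$. Then $\delta_d\theta^d$ is at least half the operator norm of $(E_{\gamma\gamma'})$. So $\delta_dk_\theta+E$ and $\delta_dk_\theta-E$ are positive semidefinite quadratic forms in the differences $T_\gamma(x)-T_\gamma(y)$, and both are distance kernels. Summing over $d$ and using $\sum\delta_d\le\delta$, we find that $k_{j\pm}$ is a distance kernel and is at most $\delta k_\theta/(2q)$. ∎

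For $\alpha\in\{0,\dots,N\}^q$, let
$$B_\alpha(x)=\prod_{j=1}^q\binom N{\alpha_j}\Big(\frac{1+x_j}2\Big)^{\alpha_j}\Big(\frac{1-x_j}2\Big)^{N-\alpha_j}$$
be the Bernstein polynomials. They sum to one. We can now prove the decomposition.

**Theorem 1** *There are $N$ and $\Lambda$, depending only on $(q,\rho,\kappa)$, such that every $f\in\mathcal F(q,\rho,\kappa)$ satisfies*
$$D_f(x,y)=\sum_{\alpha,\beta\in\{0,\dots,N\}^q}B_\alpha(x)B_\beta(y)\,k_{\alpha\beta}(x,y)\tag{6}$$
*with distance kernels $k_{\alpha\beta}\le\Lambda$ on $I^q$.*

*Proof* Fix $\theta\in(1/\rho,1)$, and take $M$ and $H_0$ from Lemma 3. Choose $\delta>0$ with $\delta\|H_0\|\le1/8$ on $I^q\times I^q$. Since $\theta\rho>1$, there is $d_0=d_0(q,\rho,\kappa)$ such that the tail $g=\sum_{d>d_0}f_d$ satisfies (4) and $\|\nabla^2g\|\le1/2$. With $p=f-g$, we have
$$D_f=\big(D_p-\delta Mk_\theta\big)+\delta(M-1)k_\theta+\big(\delta k_\theta+D_g\big).\tag{7}$$
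We show that each of the three terms has the form (6).

First, $D_p-\delta Mk_\theta=u^{\mathsf T}H(x,y)u$, where
$$H=\int_0^1(1-s)\nabla^2p(y+su)\,ds-\delta H_0\succeq\tfrac14\mathrm{Id}-\tfrac18\mathrm{Id}.$$
The polynomial matrix $H$ has degree and norm bounded in terms of $(q,\rho,\kappa)$. By Lemma 5, for $N$ large in terms of these parameters, $H=\sum B_\alpha(x)B_\beta(y)H_{\alpha\beta}$ with uniformly bounded matrices $H_{\alpha\beta}\succeq0$. Each $u^{\mathsf T}H_{\alpha\beta}u$ is a distance kernel.

Second, $M-1\ge1$. By the same lemma, $M-1$ has bounded nonnegative Bernstein coefficients for large $N$.

Third, the last term of (7) is given by (5). The weights $2\pm u_j$ are affine, so their Bernstein coefficients are their values at the grid points. These lie in $[0,4]$.

Collecting the coefficient of $B_\alpha(x)B_\beta(y)$ gives (6). ∎

## 5 Number of cones

The weights in (6) are polynomials and do not depend on $f$. For this reason all scenarios can share the same cones.

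**Theorem 2** *Under Assumptions 1 and 2, the function (2) satisfies*
$$\operatorname{sr}(\operatorname{epi}_XF)\le(m+1)^c,$$
*where $c$ depends only on $(q,\rho,\kappa)$. In particular, a function that is analytic near a compact box and has positive definite Hessian on it has an epigraph of finite spin rank over that box.*

*Proof* Fix $x^0\in\operatorname{int}X$. Scale the $\sigma_i$ so that $\sigma_i(x^0)=1$, and put $\sigma_0\equiv1$. Let $\mu,\nu$ range over the multi-indices in $\mathbb N^{m+1}$ of degree $qN$. Let $\mathcal C$ be the set of kernels
$$\sum_{\mu,\nu}\sigma^\mu(x)\,\sigma^\nu(y)\,k_{\mu\nu}(x,y),$$
where the $k_{\mu\nu}$ are distance kernels on $X$ bounded by $\Lambda$. By Tychonoff's theorem, $\mathcal C$ is convex and compact in the topology of pointwise convergence.

Fix $\omega$ and write $A=A_\omega$. The affine functions $(1\pm(Ax)_j)/2$ are nonnegative on $X$. By Farkas' lemma they are nonnegative combinations of $\sigma_0,\dots,\sigma_m$. Therefore
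$$B_\alpha(Ax)=\sum_\mu c_{\alpha\mu}\sigma^\mu(x),\qquad c_{\alpha\mu}\ge0.$$
Evaluating at $x^0$ and summing over $\alpha$ gives $\sum_{\alpha,\mu}c_{\alpha\mu}=1$. By Theorem 1, the kernel $D_{f_\omega}(Ax,Ay)$ lies in $\mathcal C$, with
$$k_{\mu\nu}(x,y)=\sum_{\alpha,\beta}c_{\alpha\mu}c_{\beta\nu}\,k_{\alpha\beta}(Ax,Ay).$$

The gradients of $f_\omega\circ A_\omega$ are uniformly bounded, so $D_F$ is the pointwise expectation of these kernels. A linear functional that is continuous for pointwise convergence is a finite combination of evaluations. No such functional can separate $D_F$ from $\mathcal C$, and hence $D_F\in\mathcal C$.

By Lemma 1, $D_F$ has length at most $(m+1)^{2qN}$. Lemma 2 gives the bound with $c=2qN+1$. ∎

The exponent $c$ depends on the class of functions. Locally there is a bound that depends only on the dimension.

**Theorem 3** *Let $f$ be analytic near $x^0\in\mathbb R^n$, with $\nabla^2f(x^0)\succ0$. Then $\operatorname{sr}(\operatorname{epi}_Xf)\le10n+6$ for some full-dimensional parallelepiped $X$ centered at $x^0$.*

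*Proof* Choose $U$ with $U^{\mathsf T}\nabla^2f(x^0)U=8\,\mathrm{Id}$. Up to an affine change of coordinates in the epigraph, we may replace $f$ by
$$s^{-2}D_f(x^0+sUx,\,x^0)=4|x|^2+g(x),\qquad g=\sum_{d\ge3}s^{d-2}h_d .$$
Here $h_d$ is homogeneous of degree $d$ and $\|h_d\|_\infty\le R^d$ for a constant $R$. Put $\theta=1/(18n)$. For small $s>0$, condition (4) holds with $\delta=1$.

We work on the cube $|x_j|\le\eta$, where $\eta=1/(4\sqrt n)$. Write $p=\langle x,y\rangle$ and $\lambda(x)=1-|x|^2$, and define
$$\hat k=\frac1{\lambda(x)}+\frac1{\lambda(y)}-\frac2{1-p}=\sum_\gamma\frac{|\gamma|!}{\gamma!}\,(x^\gamma-y^\gamma)^2,\qquad\hat M=\lambda(x)\lambda(y)(1-p).$$
Direct expansion gives $2|u|^2=\hat M\hat k+(1-p)|u|^2+2(|x|^2|y|^2-p^2)$. Hence
$$D_f=(k_\theta+D_g)+(\hat k-k_\theta)+(2\hat M-1)\hat k+2(1-p)|u|^2+4(|x|^2|y|^2-p^2).$$
We bound the lengths of the five terms.

The first has length at most $4n$, by Lemma 4 and the identity $2\pm u_j=(1\pm x_j)+(1\mp y_j)$.

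The second is a distance kernel. Indeed, the monomial coefficients of $T_\gamma$ have absolute sum at most $3^{|\gamma|}$, so $9^{|\gamma|}\hat k-(T_\gamma(x)-T_\gamma(y))^2$ is a distance kernel. Moreover, $\sum_{\gamma\ne0}(9\theta)^{|\gamma|}=(1-\frac1{2n})^{-n}-1\le1$.

For the third and fourth terms, note that $\lambda\ge15/16$ on the cube, and that
$$\tfrac1{16}-p=\tfrac12\sum_j\sum_\pm(\eta\pm x_j)(\eta\mp y_j),$$
$$2\hat M-1=2\lambda(x)\lambda(y)\big(\tfrac1{16}-p\big)+\tfrac{15}8\big(\lambda(x)-\tfrac{15}{16}\big)\lambda(y)+\big(\tfrac{225}{128}\lambda(y)-1\big).$$
By Lemma 1, their lengths are at most $2n+2$ and $2n+1$.

The fifth term equals $4\,(|x|^2,xx^{\mathsf T})\bullet(|y|^2,-yy^{\mathsf T})$, with the Frobenius inner product. Its length is at most one.

The total is $8n+5$, and Lemma 2 adds $2n+1$. ∎

A *convex body* is a compact convex set with nonempty interior.

**Corollary 1** *A convex body $C$ whose boundary is an analytic hypersurface of positive Gaussian curvature has finite spin rank.*

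*Proof* Near each boundary point, $C$ is in suitable coordinates the epigraph of a function as in Theorem 3. Intersecting that epigraph with a small box gives a bounded subset of $C$ of finite spin rank, which contains a neighborhood of the point in $\partial C$. Finitely many such subsets cover $\partial C$, and their convex hull is $C$. Now apply (3). ∎

## 6 Approximation

Spin rank also has a meaning that involves only finite-dimensional cones. We denote the polar of $C$ by $C^\circ$.

**Theorem 4** *For a convex body $C$ with $0\in\operatorname{int}C$, the following are equivalent.*

*(i) $\operatorname{sr}(C)\le r$.*

*(ii) For every $\epsilon>0$, some set within Hausdorff distance $\epsilon$ of $C$ has a formulation with $r$ finite-dimensional cones.*

*(iii) The kernel $1-\langle x,y\rangle$ on $C\times\partial C^\circ$ has length at most $r$.*

*Proof* Assume (i). Take a finite $\epsilon$-net $\{x_j\}$ of $C$ and feasible points $(x_j,z_j)$ of (1). Replace $\mathcal A$ by their affine hull, and each Hilbert space by the span of the corresponding components. The resulting set lies in $C$ and contains the net. This proves (ii).

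Assume (ii), and let $C'$ be an approximating set. In its formulation, replace each cone by the smallest face that contains all feasible values of that block. By (F1) these faces are again second-order cones or $\{0\}$, and Slater's condition now holds. Conic duality gives, for each $y$, an element $b(y)$ of the product cone with
$$\sup_{x'\in C'}\langle x',y\rangle-\langle x,y\rangle=z\bullet b(y)\qquad\text{for all feasible }(x,z).$$
For every $\lambda\in(0,1)$ we have $\lambda C\subseteq C'$ once $\epsilon$ is small. The kernel $\sup_{x'\in C'}\langle x',y\rangle-\lambda\langle x,y\rangle$ then has length at most $r$ on $C\times\partial C^\circ$. These kernels converge uniformly to $1-\langle x,y\rangle$ as $\lambda\to1$ and $\epsilon\to0$. Lemma 6 gives (iii).

Assume (iii). Then the equations $1-\langle x,y\rangle=z\bullet b(y)$, for $y\in\partial C^\circ$, define a formulation of $C$. ∎

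Thus the bodies of Corollary 1 can be approximated to every accuracy with a number of ordinary second-order cones that does not depend on the accuracy.

## 7 Analyticity

We now prove the converse. The idea is that complementarity at a boundary point is described by at most $r$ positive weights, and the Hilbert space components depend analytically on these weights.

**Theorem 5** *Let $C\subset\mathbb R^n$ be a convex body with $\operatorname{sr}(C)=r<\infty$. Every nonempty open subset of $\partial C$ contains a nonempty open subset $V$ that is an analytic hypersurface. If $r<n$, then $V$ also contains a semialgebraic set of dimension at least $n-r$.*

*Proof* We may assume $0\in\operatorname{int}C$. By Theorem 4, $1-\langle x,y\rangle=a(x)\bullet b(y)$. Given $x\in\partial C$, choose $y\in\partial C^\circ$ with $\langle x,y\rangle=1$. Then $a_i(x)\bullet b_i(y)=0$ for all $i$. Put
$$J_0=\{i:a_i(x)=0\},\qquad J=\{i:a_i(x)\ne0,\ b_i(y)\ne0\}.$$
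For $i\in J$, fact (F1) gives $a_i(x)=(t_i,v_i)$ and $b_i(y)=w_i(t_i,-v_i)$, with $\|v_i\|=t_i>0$ and $w_i>0$.

There are finitely many pairs $(J_0,J)$. For each pair, let $L$ be the closed linear span of the vectors $(1,\xi,(a_i(\xi))_{i\in J})$, taken over all $\xi\in C$ with $a_i(\xi)=0$ for $i\in J_0$. Write the elements of $L$ as $(\xi_0,\xi,(\tau_i,\eta_i)_{i\in J})$. For the pair that belongs to $x$, the factorization gives
$$\xi_0-\langle\xi,y\rangle=\sum_{i\in J}w_i\big(t_i\tau_i-\langle v_i,\eta_i\rangle\big)\qquad\text{on }L.\tag{8}$$

*Reduction to finitely many variables.* Let $L_1$ be the image of $L$ under the projection onto $(\xi_0,\xi,\tau)$. Let $L_0$ be the kernel of this projection, viewed as a closed subspace of $\prod_{i\in J}\mathcal H_i$. By (8), $v$ is orthogonal to $L_0$ for the inner product $\sum w_i\langle\cdot,\cdot\rangle$. Hence $v$ is the element of least weighted norm in the fiber over $p=(1,x,t)\in L_1$.

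Let $v^0$ be a linear section over $L_1$, let $\Pi$ be the orthogonal projection onto $L_0$, and let $W=\operatorname{diag}(w)$. Then
$$v=v(p,w)=v^0(p)-(\Pi W|_{L_0})^{-1}\Pi Wv^0(p).$$
This map is linear in $p$, analytic in $w>0$, and unchanged when $w$ is multiplied by a positive number.

Let $Z$ be the set of all $(x,t,w,y)$ with $(1,x,t)\in L_1$ and $t,w>0$ for which $v=v(p,w)$ satisfies (8) and $\|v_i\|^2=t_i^2$ for $i\in J$. Equation (8) holds automatically on $L_0$, which has finite codimension in $L$. So $Z$ is defined by finitely many analytic equations. With $\pi$ denoting the projection onto $x$, the finitely many sets $\pi(Z)$ cover $\partial C$.

*The first claim.* Consider the convex set
$$C'=\{\xi:\ (1,\xi,(\tau_i,\eta_i))\in L\ \text{ for some }(\tau_i,\eta_i)\in\mathcal K_i\}.$$
For every point of $Z$ we have $x\in C'$. By (8), $\langle x,y\rangle=1$ and $\langle\xi,y\rangle\le1$ on $C'$. Thus $\pi(Z)\subseteq\partial C'$, and $\pi(Z)$ has empty interior.

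By Lemma 7, $\partial C$ is covered by countably many analytic submanifolds of dimension at most $n-1$. Each has an analytic section into one of the sets $Z$, and each is a countable union of compact sets. By Baire's theorem, one of these submanifolds contains a nonempty open part $V$ of the given open subset of $\partial C$. By invariance of domain, that submanifold has dimension $n-1$ and $V$ is open in it.

*The second claim.* The set $\partial C'$ lies in a topological hypersurface and contains $V$. So $\partial C'$ coincides with $V$ near each point of $V$.

Along the section over $V$, the direction of $w$ ranges over a simplex of dimension at most $r-1$. By the rank theorem, it is constant on a submanifold $\mathcal M\subseteq V$ of dimension at least $n-r$. Let $Z'$ be the part of $Z$ where $w$ has this direction. (If $J$ is empty, take $\mathcal M=V$ and $Z'=Z$.) On $Z'$ the map $v(\cdot,w)$ is one fixed linear map, so $Z'$ is semialgebraic. The intersection of $\pi(Z')$ with a small ball around a point of $\mathcal M$ is semialgebraic, lies in $V$, and contains an open part of $\mathcal M$. ∎

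**Corollary 2** *(a) A $C^2$ function with positive definite Hessian on an open set has an epigraph of finite spin rank over some full-dimensional box if and only if it is analytic on some nonempty open subset.*

*(b) If the boundary of a convex body in $\mathbb R^{n+1}$ contains an open piece of the graph of $\sum_{j=1}^n\exp(x_j)$, then its spin rank is at least $n+1$.*

*Proof* For (a), sufficiency is Theorem 2. For necessity, truncate the epigraph by one inequality and apply Theorem 5. A $C^1$ graph that is an analytic hypersurface is the graph of an analytic function.

For (b), suppose the spin rank is at most $n$. By Theorem 5 there is a nonconstant algebraic arc with $t(s)=\sum_j\exp(x_j(s))$. Group the $x_j$ that differ by constants. Each group contributes a positive multiple of a single exponential, and at least one exponent is nonconstant. But exponentials of algebraic functions with nonconstant pairwise differences are linearly independent over the algebraic functions, by the functional Lindemann–Weierstrass theorem [9]. This is a contradiction. ∎

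For instance, the simple recourse function $\mathbb E\max(x-\xi,0)$ has the density of $\xi$ as its second derivative. Over a compact interval, it has a finite formulation if the density is positive and analytic. It has none if the density is $C^\infty$ and nowhere analytic.

## 8 Examples

**Exponential and power cones.** These cones have explicit formulations that are valid up to their boundaries. We combine classical integral representations, which [6] uses for quadrature, with the treatment of matrix-fractional functions in [10].

Let $\beta$ be a probability measure on $(0,1)$, let $\ell\in L^2(\beta)$, and let $x_1,x_2\ge0$. With the convention $0/0=0$, the inequality
$$\int\frac{\ell(s)^2(x_1-x_2)^2}{sx_1+(1-s)x_2}\,d\beta(s)\le t$$
holds if and only if there are $v_1,v_2\in L^2(\beta)$ and numbers $\tau_1,\tau_2$ with
$$\sqrt s\,v_1+\sqrt{1-s}\,v_2=(x_1-x_2)\,\ell,\qquad\tau_1+\tau_2=t,\qquad(x_i+\tau_i,\ x_i-\tau_i,\ 2v_i)\in\mathcal K_i .\tag{9}$$
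Indeed, the cone constraints say that $x_i,\tau_i\ge0$ and $\|v_i\|^2\le x_i\tau_i$. One direction is the pointwise Cauchy–Schwarz inequality. The other follows by taking $(v_1,v_2)$ pointwise proportional to $(\sqrt s\,x_1,\sqrt{1-s}\,x_2)$.

Now let $0<\alpha<1$, and let $\beta_\alpha$ be the beta distribution with parameters $(1-\alpha,\alpha)$. Then
$$x_2\ln\frac{x_1}{x_2}=x_1-x_2-\int_0^1\frac{s\,(x_1-x_2)^2}{sx_1+(1-s)x_2}\,ds,$$
$$x_1^\alpha x_2^{1-\alpha}=\alpha x_1+(1-\alpha)x_2-\int\frac{s(1-s)(x_1-x_2)^2}{sx_1+(1-s)x_2}\,d\beta_\alpha(s).$$
The first identity is elementary. The second follows from $\int(sx_1+(1-s)x_2)^{-1}d\beta_\alpha=x_1^{\alpha-1}x_2^{-\alpha}$. Both remain valid, with the usual conventions, when $x_1$ or $x_2$ is zero.

By (9), the closed exponential cone $\{x_3\le x_2\ln(x_1/x_2)\}$ has a formulation with two cones. The power cone $\{|x_3|\le x_1^\alpha x_2^{1-\alpha}\}$ has one with three cones, also for irrational $\alpha$.

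Two is optimal for the exponential cone. When $r=1$, the Hilbert component in (1) can be replaced by the element of least norm in its fiber. That element is affine in $(x,z_0)$, so the set described is semialgebraic.

**Two-stage programs with a continuous distribution.** Consider the two-stage problem of [1] with fixed second-stage data. Its recourse function is
$$\phi(\chi)=\inf\{d\bullet y:\ \mathcal Wy=\chi,\ y\in\hat{\mathcal G},\ y\succeq0\},\qquad\chi\in\mathbb R^{m_2},$$
where $\hat{\mathcal G}$ is a closed subspace of a product of spin factors. In place of $K$ scenarios, we take the objective
$$c\bullet x+\mathbb E\,\phi\big(h+\zeta-T\,\mathcal Ux\big).\tag{10}$$
Here $\mathcal U$ is a fixed continuous linear map from the first-stage space to $\mathbb R^n$, and the pair $(h,T)$ is random. The vector $\zeta$ is a nondegenerate Gaussian, independent of $(h,T)$.

**Corollary 3** *Suppose that $\phi$ is finite everywhere. Suppose also that $\mathcal U$ maps the first-stage feasible set into a polytope $X$ as in Assumption 1, and that $\|h-T\xi\|\le R$ for all $\xi\in X$ almost surely. Then minimizing (10) is exactly a second-order cone program over at most $r_1+(m+1)^{c'}$ spin factors, where $r_1$ is the number of first-stage cones. The exponent $c'$ depends only on $\phi$, $R$ and the law of $\zeta$.*

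*Proof* The function $\phi$ is finite and sublinear, so it is the support function of a compact convex set. If that set is a point, (10) is linear. Otherwise, restricting to its affine hull gives
$$\phi(\chi)=\langle\pi_0,\chi\rangle+\phi_0(U\chi),$$
where $U$ is an orthogonal projection onto a subspace $\mathbb R^q$ and $\phi_0(v)+\phi_0(-v)>0$ for $v\ne0$.

The Gaussian convolution $\psi(\chi)=\mathbb E\,\phi_0(\chi+U\zeta)$ is entire. For $v\ne0$, the distribution $\partial_v^2\phi_0$ is a nonzero nonnegative measure. Its convolution with a positive density is positive, so $\nabla^2\psi\succ0$ everywhere.

A positive multiple of $\psi(R\,\cdot)$ therefore lies in a class $\mathcal F(q,\rho,\kappa)$. Apply Theorem 2 with $A_\omega\xi=U(h-T\xi)/R$, and substitute $\xi=\mathcal Ux$. ∎

## 9 Conclusions

We have shown that finitely many spin factors describe exactly every analytic function with positive definite Hessian on a box, and every convex body with an analytic, positively curved boundary. Under Assumptions 1 and 2, the bound on the number of cones for an expectation does not involve the distribution. In the other direction, a convex body of finite spin rank has an analytic boundary on a dense open set, and locally the number of cones is of order $n$ in the worst case.

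Some questions remain open. Our necessary and sufficient conditions do not coincide, since they leave open which singular or flat boundary points are admissible. We have not estimated the exponent in Theorem 2. Finally, apart from (9), the subspaces in our formulations are not given in a form suited to computation, and their Newton systems need a separate study.

## A Technical lemmas

The first lemma is classical. It was used in the proof of Theorem 1.

**Lemma 5** *Consider a bounded family of symmetric polynomial matrices $H$ of bounded degree, with $H\succeq c\,\mathrm{Id}$ on a cube for a fixed $c>0$. For all large $N$, the Bernstein coefficients of degree $N$ of every member are positive semidefinite and uniformly bounded.*

*Proof* The Bernstein operator $\mathcal B_N$ preserves the finite-dimensional space of polynomials of a given degree in each variable, and it converges to the identity on that space. For large $N$ it is invertible there, and $\mathcal B_N^{-1}H\to H$ uniformly over the family. The Bernstein coefficients of $H=\mathcal B_N(\mathcal B_N^{-1}H)$ are the values of $\mathcal B_N^{-1}H$ at the grid points. ∎

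The second lemma was used in the proof of Theorem 4. The idea of rescaling a factorization comes from [11,12].

**Lemma 6** *A pointwise limit of a uniformly bounded sequence of kernels of length at most $r$ has length at most $r$.*

*Proof* Let $\Lambda$ bound the kernels. It also bounds each term $a_i(x)\bullet b_i(y)$, since the terms are nonnegative. We first show that, on finite sets $X'\times Y'$, each term can be rewritten with $a_0\le1$ and $b_0\le\Lambda$.

Let $a^*$ maximize $\det$ on the convex hull of $\{a(x):x\in X'\}$. If $\det a^*>0$, apply $\mathcal Q_{(a^*)^{-1/2}}$ to $a$ and its inverse to $b$. By (F2), we may then assume $a^*=e$. The derivative of $\det(e+s(a(x)-e))$ at $s=0$ is $2(a_0(x)-1)$, so $a_0(x)\le1$. Also $b_0(y)=a^*\bullet b(y)\le\Lambda$.

If $\det a^*=0$, all the $a(x)$ lie on one ray by (F1). The term then equals $\varphi(x)\psi(y)$ with $0\le\varphi\le1$ and $0\le\psi\le\Lambda$, and we take $a=\varphi e$ and $b=\psi e$.

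Extend these normalized maps by zero. For each $i$, record the numbers $a_{i0}(x)$ and $b_{i0}(y)$, and all inner products among the vectors $\bar a_i(x)$ and $\bar b_i(y)$. These numbers are uniformly bounded. By Tychonoff's theorem they have a cluster point as $X'$, $Y'$ and the index of the sequence increase. The limiting Gram kernels are positive semidefinite, so they are realized in Hilbert spaces. The cone inequalities and the factorization pass to the limit. ∎

The last lemma was used in the proof of Theorem 5. We rely on the fact that a real analytic set is a countable union of connected analytic submanifolds [13].

**Lemma 7** *Let $Z$ be an analytic subset of an open set in a finite-dimensional affine space, and let $\pi$ be an affine map to $\mathbb R^n$. Then $\pi(Z)$ is a countable union of analytic submanifolds, on each of which $\pi$ has an analytic right inverse with values in $Z$.*

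*Proof* It suffices to treat a connected analytic manifold, by induction on its dimension. The points where $\pi$ does not have maximal rank form a proper analytic subset. This subset is a countable union of manifolds of smaller dimension, to which the induction hypothesis applies. By the rank theorem, every other point has a neighborhood whose image is a submanifold of the required kind. Countably many such neighborhoods cover these points. ∎
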